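# Structured Variational Inference with and without an Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured variational inference (VI) replaces a posterior by the closest distribution, in Kullback–Leibler (KL) divergence, that obeys a prescribed graphical model. Such families are in general neither convex nor weakly closed, so a closest distribution need not exist. Existence theorems in the literature cover product families and, for strongly log-concave targets, star graphs. We settle the question for all Markov random fields and all Bayesian networks. On every undirected graph, an optimum exists for every target density. A Bayesian network has an optimum for every target if and only if the arrows of its essential graph are transitive. In the positive cases, for $\beta$-log-smooth targets in dimension $d$, histogram conditionals of bin width $\delta$ come within $\beta d\delta^2/24$ of the optimum. In contrast, we give a three-layer network and a Gaussian target of condition number below $100$ for which no optimum exists. Coming within a constant of its infimum requires a conditional density of height exponential in $d$.

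## 1 Introduction

Many applications of VI need to retain some dependence among the latent variables. Examples include time series (Saul and Jordan, 1995), hierarchical models (Hoffman and Blei, 2015) and deep state space models (Krishnan et al., 2017). The analyst specifies the dependence by a graph, and flexible density estimators make it possible to leave the factors otherwise unrestricted.

Theory for these nonparametric families starts from the variational optimum. Self-consistency equations describe it, and approximation rates are derived from its regularity. For product families and strongly log-concave targets, see Lacker et al. (2024) and Jiang et al. (2025). Sheng et al. (2025) developed the corresponding theory for star graphs. They point out that the usual compactness proof of existence breaks down, because weak limits do not preserve conditional independence, and they leave larger graphs open. The projection theorem of Csiszár (1975) does not apply either, since it requires convexity.

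Two questions therefore remain.

- For which graphical models does the variational optimum exist?
- When can the optimal value be approached by conditional densities of moderate resolution?

We answer the first question completely for Markov random fields and Bayesian networks. Undirected graphs always admit an optimum, with no assumption on the graph or the target density. For directed graphs there is a single obstruction: an induced path $u\to v\to w$ whose two directions are shared by all Markov equivalent networks. The variable at $v$ can then pass information to $w$ in its low-order digits. Moving the message to finer digits disturbs that variable less, and the infimum can escape.

Our second contribution is quantitative. For all the families with a guaranteed optimum, we prove a KL approximation rate that does not depend on the graph and needs no log-concavity. We then show that a directed family can violate this rate exponentially, even for a well-conditioned Gaussian target.

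Section 2 collects background. Section 3 introduces the relaxation behind the positive results, and Section 4 states the general theorems. Section 5 applies them to common architectures and gives the Gaussian example. Section 6 discusses limitations. The proofs follow in the Supplement.

## 2 Background

### 2.1 Structured Variational Families

For a target density $p$ on $\mathbb R^d$ and a family $\mathcal Q$, put
$$R(\mathcal Q,p)=\inf_{q\in\mathcal Q}\mathrm{KL}(q\,\|\,p).$$
An *optimum* is a member of $\mathcal Q$ attaining this value. All functions are Borel, and we identify a density with its distribution.

Let $G$ be an undirected graph. Call a finite nonnegative function $k$ *$G$-Markov* if, for every partition $(A,B,S)$ of the vertices with no edge between $A$ and $B$,
$$k(x_A,x_B,x_S)\,k(x'_A,x'_B,x_S)=k(x_A,x'_B,x_S)\,k(x'_A,x_B,x_S)\quad\text{a.e.}\tag{1}$$
For a probability density, integrating out $x_A'$ and $x_B'$ shows that (1) is equivalent to $X_A\perp X_B\mid X_S$. The family $\mathcal Q_G$ of $G$-Markov densities is thus the usual family defined by the global Markov property.

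For a directed acyclic graph (DAG) $D$, the family $\mathcal Q_D$ consists of all densities $\prod_v q_v(x_v\mid x_{\mathrm{pa}(v)})$. Under such a density, each variable is independent of its predecessors in a topological order, given its parents.

### 2.2 Essential Graphs

An *immorality* is a configuration $s\to v\leftarrow t$ with $s,t$ nonadjacent. Two DAGs are *Markov equivalent* when they have the same skeleton and immoralities. If $D$ has no immorality, then $\mathcal Q_D=\mathcal Q_G$ for its skeleton $G$ (Lauritzen, 1996, Chapter 3).

The *essential graph* $D^*$ keeps the arrows shared by all DAGs equivalent to $D$ and makes the other edges undirected. Andersson et al. (1997, Theorem 4.1) prove the following.

- **(E1)** $D^*$ has no partially directed cycle, that is, no cycle containing an arrow in which all arrows point forward.
- **(E2)** $D^*$ has no induced subgraph $a\to b-c$.
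- **(E3)** Every arrow $u\to v$ of $D^*$ occurs in one of these configurations:
  - (a) $c\to u$, with $c,v$ nonadjacent;
  - (b) $c\to v$, with $c\ne u$ and $c,u$ nonadjacent;
  - (c) $u\to c\to v$;
  - (d) $u-c_1\to v$ and $u-c_2\to v$, with $c_1,c_2$ distinct and nonadjacent.

We say the arrows of $D^*$ are *transitive* if $u\to v\to w$ implies $u\to w$. By (E1), this fails exactly when some such $u$ and $w$ are nonadjacent.

### 2.3 Exchangeable Arrays

An array $(Y_i)_{i\in\mathbb N^d}$ with values in a Euclidean space is *separately exchangeable* if its law is unchanged when each of the $d$ indices is permuted separately. By the Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7), such an array has the same law as
$$\Big(\Phi\big((\eta_{e,i_e})_{e\subseteq[d]}\big)\Big)_{i\in\mathbb N^d}\tag{2}$$
for some measurable $\Phi$. Here $i_e=(i_v)_{v\in e}$, and the $\eta_{e,i_e}$ are independent and uniform on $[0,1]$.

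## 3 Relaxation and Rounding for Structured Families

We treat directed and undirected models together. Partition $[d]$ into blocks $V_1,\dots,V_r$. Give block $j$ an undirected graph $G_j$ and a parent set $P_j\subseteq V_1\cup\dots\cup V_{j-1}$. The associated *block family* $\mathcal Q$ consists of the densities
$$q(x)=\prod_{j=1}^r k_j(x_{V_j}\mid x_{P_j})$$
in which every $k_j(\cdot\mid x_{P_j})$ is a $G_j$-Markov probability density. The definition makes sense for any product reference measure $\lambda$. We will use Lebesgue, Gaussian and counting measure.

**Assumption 1 (Nested parents).** If $V_i\cap P_j\neq\emptyset$, then $P_i\subseteq P_j$.

A minimizing sequence may store information at ever finer scales. We record this information in auxiliary variables $W=(W^0,\dots,W^r)$, each taking values in a unit cube. An *augmentation* of $\mathcal Q$ is a density with respect to $\lambda\otimes\mathrm{Unif}$ of the form
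$$F(x,w)=\prod_{j=1}^rF_j(x_{V_j},w^j\mid c_j),\qquad c_j=\big(x_{P_j},\,w^0,\,(w^i)_{i:V_i\cap P_j\ne\emptyset}\big).$$
We require $F_j$ to be a probability density in $(x_{V_j},w^j)$ for every $c_j$, and to be $G_j$-Markov in $x_{V_j}$ for every $(w^j,c_j)$.

**Lemma 1 (Relaxation).** *For every block family $\mathcal Q$ and target $p$ with $R(\mathcal Q,p)<\infty$, some augmentation satisfies $\mathrm{KL}(F\,\|\,p\otimes\mathrm{Unif})\le R(\mathcal Q,p)$.*

The proof takes limits of sampled arrays, as in graph limit theory (Diaconis and Janson, 2008; Austin, 2008). It uses Lebesgue points to carry an almost-everywhere identity to a diagonal, a device familiar from hypergraph removal arguments (Elek and Szegedy, 2012; Petrov, 2017).

The auxiliary variables must then be removed. Integrating them out destroys conditional independence. Conditioning on them feeds information back to earlier blocks and can make independent parents dependent. We instead freeze the noise that generates them, which blocks feedback in the manner of a cut distribution (Plummer, 2015).

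**Lemma 2 (Rounding).** *Let $F$ be an augmentation of a block family satisfying Assumption 1. One can construct $(X,W)\sim F$ together with a random vector $U$ such that:*

1. *each $W^j$, $j\ge1$, is a function of $(U,X_{P_j})$;*
2. *given $U$, the vector $X$ has a density $q^U\in\mathcal Q$;*
3. *$\mathbb E[q^U(X)/F(X,W)]\le1$.*

## 4 Theory

### 4.1 Existence of the Variational Optimum

**Theorem 1 (Existence).** *A block family satisfying Assumption 1 has an optimum for every target density. In particular, this holds for $\mathcal Q_G$ on every undirected graph $G$.*

The closest earlier result is the existence theorem of Sheng et al. (2025). They condition on the center of a star, solve a mean-field problem for each of its values, and glue the solutions, which are unique by strong log-concavity. Theorem 1 allows arbitrary cycles and separators. It requires no convexity, continuity, positivity or moment condition on $p$.

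### 4.2 Classification of Bayesian Networks

The next lemma reduces every DAG to one of two cases. Number the vertices in a topological order of $D$.

**Lemma 3.** *If the arrows of $D^*$ are transitive, then $\mathcal Q_D$ is a block family satisfying Assumption 1. Otherwise, some vertex $v$ of $D$ has parents $s,t,u$ and a child $w$ such that*
$$s<t,\qquad u\le t,\qquad s,t\text{ are nonadjacent},\qquad u,w\text{ are nonadjacent}.\tag{3}$$
*The vertex $u$ may equal $s$ or $t$.*

**Theorem 2 (Classification).** *For a DAG $D$, the following are equivalent.*

1. *$\mathcal Q_D$ has an optimum for every target density.*
2. *$\mathcal Q_D$ has an optimum for every $C^\infty$ target density.*
3. *The arrows of $D^*$ are transitive.*

Signalling through low-order digits is known in decentralized control (Bismut, 1973; Sandell and Athans, 1974), and Assumption 1 is related to the partially nested information structures of Ho and Chu (1972). The gap between approximate and exact hiding also resembles the gap between approximate and exact purification of strategies (Aumann et al., 1983).

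In VI, however, the objective charges for every transmitted bit. This changes the answer: a Markov chain has many non-transitive paths, yet it always has an optimum. Theorem 2 identifies exactly when paid signalling can prevent attainment.

### 4.3 Approximation Rates

Call a member of a block family a *$\delta$-histogram* if each $k_j(\cdot\mid x_{P_j})$ is constant on the cells of a translate of the grid $\delta\mathbb Z^{V_j}$. The translate may depend on $x_{P_j}$.

**Theorem 3 (Graph-independent rate).** *Let $\mathcal Q$ satisfy Assumption 1, and let $p\propto e^{-\Psi}$ with $\Psi\in C^2$ and $\nabla^2\Psi\preceq\beta I$. For every $\delta>0$, some $\delta$-histogram $q\in\mathcal Q$ satisfies*
$$\mathrm{KL}(q\,\|\,p)\le R(\mathcal Q,p)+\beta d\delta^2/24 .$$

The approximation results of Jiang et al. (2025) and Sheng et al. (2025) rest on regularity of optimal maps under strong log-concavity. For stars they also assume that the root's curvature dominates its interactions. Theorem 3 concerns only the objective value, and it uses no regularity of the optimum.

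For a network with transitive essential arrows, the conditional density of each variable given its parents is then a histogram of bin width $\delta$. Conditional densities bounded by $\sqrt{\beta d/(24\varepsilon)}$ therefore suffice for excess divergence $\varepsilon$.

## 5 Applications to Common Architectures

**Standard families.** In the table, a layer is *factorized* if its variables are independent given its inputs. All conditional densities are otherwise unrestricted.

| Family | Optimum for every target |
|---|---|
| Markov random field on any graph, including lattices | Yes |
| Chain of layers with unrestricted joint transitions | Yes |
| Two factorized layers | Yes |
| Factorized layers, each conditioned on all earlier layers | Yes |
| Three or more factorized layers, each conditioned on just the preceding layer, the first of width at least two | No |

The second network has no immorality, so its essential graph has no arrows. The next two have no induced directed path on three vertices. In the last, take $s,t$ in the first layer, $v$ in the second and $w$ in the third. The immorality $s\to v\leftarrow t$ fixes the arrow $s\to v$. Reversing $v\to w$ would create a new immorality, so $s\to v\to w$ is induced in $D^*$.

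**A Gaussian posterior.** Let $n\ge1$ and $d=3n+2$. Let $D_n$ have the three layers
$$\{T,A_1,B_1,\dots,A_n,B_n\},\qquad\{H\},\qquad\{Y_1,\dots,Y_n\},$$
with all arrows from each layer to the next. Under the target $p_n$, the first layer is standard normal. Given that layer, the other variables are independent, with
$$H\sim N(T/2,\,3/4),\qquad Y_i\sim N(2A_i+2B_i,\,1).$$
The precision matrix has eigenvalues $2/3$, $1$, $2$ and $5\pm\sqrt{24}$, all in $(1/10,10)$.

**Theorem 4 (Gaussian target without an optimum).**

1. *$R(\mathcal Q_{D_n},p_n)=n\log4$, and this value is not attained.*
2. *If $q\in\mathcal Q_{D_n}$ and its conditional density of $H$ given the first layer is bounded by $L$, then*
$$\mathrm{KL}(q\,\|\,p_n)-R(\mathcal Q_{D_n},p_n)\ \ge\ n\log(9/8)-\log(6L).$$

Existence thus fails already for five jointly Gaussian variables. Excess divergence one requires $L\ge(9/8)^n/(6e)$. For the same target, every network covered by Theorem 3 comes within one of its own optimal value with $L\le\sqrt d$.

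## 6 Discussion

The graph alone decides whether a structured family has an optimum for every target. Undirected families always do, and directed families do exactly when their essential arrows are transitive.

The targets constructed for Theorem 2 are smooth but not log-concave. Theorem 4 shows that log-concavity does not restore existence in general, but we have not classified the networks for which it does. On a non-chordal graph, our optimum satisfies the global Markov property, and we do not claim a clique factorization if it has zeros. The theorems make no claim about uniqueness or efficient computation.

# Supplement

## S1 Proofs of the Positive Results

### Proof of Lemma 1

Multiplication by positive functions of single coordinates preserves (1). We may therefore take all densities with respect to $\gamma=N(0,I_d)$. Choose $q_n=\prod_jk_j^n\in\mathcal Q$ with $\mathrm{KL}(q_n\|p)$ finite and converging to $R=R(\mathcal Q,p)$.

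*Step 1: A limiting array.* Let $\xi_{v,m}$, for $v\in[d]$ and $m\in\mathbb N$, be independent standard normals. For $i\in\mathbb N^d$ write $\xi_i=(\xi_{v,i_v})_v$. Consider the separately exchangeable arrays
$$\big(\xi_i,\ p(\xi_i),\ k_1^n(\xi_i),\dots,k_r^n(\xi_i)\big)_{i\in\mathbb N^d}.$$
Each $k_j^n(\xi_i)$ is nonnegative with mean one, so their laws are tight in the product topology. The law of the first two components does not depend on $n$. Along a subsequence, the arrays therefore converge in law to a separately exchangeable array
$$\big(\xi_i,\ p(\xi_i),\ K_{1,i},\dots,K_{r,i}\big)_i.$$
Almost-sure polynomial identities among finitely many entries define closed sets, so they survive the limit. In particular, $K_{j,i}$ depends on $i$ only through its coordinates in $V_j\cup P_j$.

*Step 2: Representation.* Apply (2). Suppose a component of the array depends only on $i_N$, for some $N\subseteq[d]$. Take two indices that agree exactly on $N$. The two entries are equal, and they are conditionally independent given $(\eta_{e,i_e})_{e\subseteq N}$. They are hence almost surely functions of those variables.

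In particular, $\xi_{v,m}$ is a function of $(\eta_\emptyset,\eta_{\{v\},m})$. The sequence $(\xi_{v,m})_m$ is i.i.d. standard normal and also conditionally i.i.d. given $\eta_\emptyset$. By the law of large numbers, its conditional marginal is standard normal too.

We may thus generate the $\xi_{v,m}$ first, independently of $\eta_\emptyset$. We then generate $\eta_{\{v\},m}$ from its conditional quantile function given $(\eta_\emptyset,\xi_{v,m})$, using a new uniform variable $W_{\{v\},m}$. Put $W_{e,i_e}=\eta_{e,i_e}$ for $|e|\ne1$. This gives
$$K_{j,i}=F_j(\xi_i,W_i),\qquad W_i=(W_{e,i_e})_{e\subseteq[d]},$$
where all the $\xi_{v,m}$ and $W_{e,i_e}$ are independent. The function $F_j(x,w)$ involves only $x_{V_j\cup P_j}$ and the $w_e$ with $e\subseteq V_j\cup P_j$.

Set $w^0=w_\emptyset$. Let $w^j$ collect the $w_e$ for which $V_j$ is the last block meeting $e$. Then $F_j$ is a function of $(x_{V_j},w^j,c_j)$, as required.

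*Step 3: The Markov property.* Fix $j$ and a partition $(A,B,S)$ of $V_j$ as in (1). For $a,b\in\{1,2\}$, let the index $ab$ equal $a$ on $A$, $b$ on $B$, and $1$ elsewhere. By Step 1, almost surely
$$F_j(\xi_{11},W_{11})\,F_j(\xi_{22},W_{22})=F_j(\xi_{12},W_{12})\,F_j(\xi_{21},W_{21}).\tag{S1}$$

Fatou's lemma gives $\mathbb EK_{j,i}\le1$. Hence $w\mapsto F_j(\cdot,w)$ is an integrable map into the separable space $L^1(\gamma)$, and almost every $w$ is a Lebesgue point of it.

Fix an interior Lebesgue point $w$ and a small $\rho>0$. Condition on the event that each of the finitely many variables $W_{e,i_e}$ in (S1) is within $\rho$ of $w_e$. This event has positive probability, so (S1) still holds. The $\xi$'s keep their law and stay independent of the $W$'s. Each $W_{ab}$ is now uniform on the cube of radius $\rho$ about $w$. Therefore
$$\mathbb E\,\big|F_j(\xi_{ab},W_{ab})-F_j(\xi_{ab},w)\big|\to0\quad\text{as }\rho\to0.$$
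Passing to the limit in probability shows that (S1) holds with all four $W_{ab}$ replaced by $w$.

Thus $F_j$ is $G_j$-Markov for almost every $(w^j,c_j)$. Redefine $F_j=1$ on the exceptional set.

*Step 4: Normalization.* Let $S_j(c_j)$ be the integral of $F_j$ over $(x_{V_j},w^j)$. Let $i(m)$ equal $m$ on $V_j$ and $1$ elsewhere. Given the parent coordinates, the variables $k^n_j(\xi_{i(m)})$ are independent with mean one. Hence
$$\mathbb E\prod_{m=1}^M k_j^n(\xi_{i(m)})=1.$$
The limiting variables $K_{j,i(m)}$ are conditionally independent with mean $S_j$. Fatou's lemma gives $\mathbb ES_j^M\le1$ for every $M$, so $S_j\le1$ almost everywhere.

Next, $(q_n)$ is uniformly integrable under $\gamma$. Indeed, $E=\{q_n>M\}$ has $\gamma(E)\le1/M$. So $p(E)\to0$ as $M\to\infty$, uniformly in $n$. Data processing gives
$$q_n(E)\le\frac{\mathrm{KL}(q_n\|p)+\log2}{\log(1/p(E))},$$
which also tends to zero uniformly. Consequently $F=\prod_jF_j$ has integral one.

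Write $F_{\le j}=F_1\cdots F_j$, with $F_{\le0}=1$. The integrals $\int F_{\le j}=\int F_{\le j-1}S_j$ are nonincreasing in $j$. They equal one at $j=0$ and at $j=r$. It follows that $F_{\le j-1}(1-S_j)=0$ almost everywhere. Redefining $F_j=1$ wherever $S_j\ne1$ therefore leaves $F$ unchanged almost everywhere and makes it an augmentation.

*Step 5: The divergence.* The function $\ell(y,z)=y\log(y/z)-y+z$, with the usual boundary values, is nonnegative and lower semicontinuous on $[0,\infty)^2$. Hence
$$\mathrm{KL}(F\,\|\,p\otimes\mathrm{Unif})=\mathbb E\,\ell\Big(\prod_jK_{j,i},\,p(\xi_i)\Big)\le\liminf_n\mathbb E\,\ell\big(q_n(\xi_i),p(\xi_i)\big)=R.\qquad\blacksquare$$

### Proof of Lemma 2

Let $Z_j(w^j\mid c_j)$ be the integral of $F_j$ over $x_{V_j}$. It is a probability density in $w^j$. Successive conditional quantiles give a measurable map $T_j$ such that $T_j(U_j,c_j)$ has this density when $U_j$ is uniform on a cube.

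Draw $U=(W^0,U_1,\dots,U_r)$ with independent uniform components. For $j=1,\dots,r$, set $W^j=T_j(U_j,c_j)$, and then draw $X_{V_j}$ from $F_j/Z_j$ using fresh randomness. On the null event $Z_j\notin(0,\infty)$, use a fixed product density instead. Since $U_j$ is independent of $W^0$ and the earlier blocks of $(X,W)$, the pair $(X,W)$ has density $F$.

We prove the first claim by induction. Each $W^i$ with $i\geq 1$ appearing in $c_j$ is a function of $(U,X_{P_i})$, and $P_i\subseteq P_j$ by Assumption 1. So $c_j$ and $W^j$ are functions of $(U,X_{P_j})$.

Given $U$, the kernel $F_j/Z_j$ therefore depends on earlier blocks only through $X_{P_j}$. It is $G_j$-Markov because (1) is homogeneous. This proves the second claim.

Finally, $q^U(X)/F(X,W)=\prod_jZ_j^{-1}$ almost surely. Given $W^0$ and the earlier blocks of $(X,W)$, the mean of $Z_j^{-1}$ is the volume of $\{w^j:Z_j>0\}$, which is at most one. Successive conditioning proves the third claim. ∎

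### Proof of Theorem 1

If $R=\infty$, every member of $\mathcal Q$ is an optimum. Otherwise apply Lemmas 1 and 2. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(q^U\|p)=\mathbb E\log\frac{q^U(X)}{F(X,W)}+\mathbb E\log\frac{F(X,W)}{p(X)}\le 0+R.$$
Since $q^U\in\mathcal Q$, we also have $\mathrm{KL}(q^U\|p)\ge R$. So $q^U$ is almost surely an optimum. The family $\mathcal Q_G$ is the case of a single block. ∎

### Proof of Lemma 3

Suppose first that the arrows are transitive. Take as blocks the connected components of the undirected part of $D^*$. By (E1), no arrow joins two vertices of one block, and the blocks can be ordered so that all arrows point forward.

If $a\to b-c$, then $a,c$ are adjacent by (E2), and $a\to c$ by (E1). So all vertices of $V_j$ have the same set $P_j$ of parents in $D^*$. Their parents in $D$ are $P_j$ together with their parents in the induced DAG $D[V_j]$.

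The DAG $D[V_j]$ has no immorality, because the edges of an immorality are directed in $D^*$. By Section 2.2, a density factorizes over $D[V_j]$ exactly when it is Markov on the skeleton $G_j$. The factors can be taken to be ratios of marginals, which are jointly measurable in $x_{P_j}$. Hence $\mathcal Q_D$ is the corresponding block family.

If $v\in V_i\cap P_j$, $u\in P_i$ and $w\in V_j$, then $u\to v\to w$ in $D^*$. Transitivity gives $u\in P_j$, which is Assumption 1.

Now suppose $D^*$ has an induced path $u\to v\to w$. Choose one with $v$ as early as possible. For this $v$ and $w$, choose $u$ as late as possible. Apply (E3) to $u\to v$.

- Case (a) gives an induced path with the earlier middle vertex $u$, which is impossible.
- In case (c), the choice of $u$ forces $c$ to be adjacent to $w$, and (E1) gives $c\to w$. Then $u\to c\to w$ is induced and $c<v$, which is impossible.
- In case (b), take $\{s,t\}=\{u,c\}$.
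- In case (d), take $\{s,t\}=\{c_1,c_2\}$. The edges $u-c_1$ and $u-c_2$ are undirected in $D^*$, so they do not form an immorality in $D$. Hence $u$ precedes at least one of $c_1,c_2$.

In the last two cases, (3) holds. ∎

### Proof of Theorem 3

Since $\Psi$ is bounded above by a quadratic, the standard Gaussian has finite divergence from $p$, so $R<\infty$. Let $q=\prod_jk_j$ be an optimum and let $X\sim q$. Write $X=\delta(N+W)$ with $N\in\mathbb Z^d$ and $W\in[0,1)^d$. With respect to counting measure times Lebesgue measure, $(N,W)$ has density
$$F=\delta^dq=\prod_jF_j,\qquad F_j=\delta^{|V_j|}k_j .$$

Take $W^j=W_{V_j}$, with $W^0$ an unused uniform variable. For fixed $x_{P_j}$ and each partition in (1), the density $k_j$ equals a product $g(x_A,x_S)\,g'(x_B,x_S)$ outside a null set. For almost every $w^j$, the lattice $\delta(\mathbb Z^{V_j}+w^j)$ misses these null sets. Then $F_j$ is $G_j$-Markov in the integer variables. Set $F_j=0$ wherever it is not. This makes $F$ an augmentation of the block family on $\mathbb Z^d$.

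Apply Lemma 2, obtaining $U$ and the conditional mass function $q^U$ of $N$. Put $X'=X+\delta\Xi$, where $\Xi$ is independent and uniform on $[-\frac12,\frac12)^d$.

Given $U$, the vector $X'_{P_j}$ determines $N_{P_j}$, by induction on $j$. Indeed, let $v\in P_j\cap V_i$. Since $P_i\subseteq P_j$, it determines $N_{P_i}$, hence $W_v$, and hence
$$N_v=\lfloor X_v'/\delta-W_v+\tfrac12\rfloor.$$

Thus the conditional density of $X'_{V_j}$, given $U$ and the earlier blocks, depends only on $(U,X'_{P_j})$. It is $\delta^{-|V_j|}$ times the $j$th kernel of $q^U$, composed with coordinatewise rounding, so it satisfies (1). Given $U$, the density $\tilde q^U$ of $X'$ is therefore a $\delta$-histogram in $\mathcal Q$, and $\tilde q^U(X')=\delta^{-d}q^U(N)$. It follows that
$$\log\frac{\tilde q^U(X')}{p(X')}=\log\frac{q^U(N)}{F(N,W)}+\log\frac{q(X)}{p(X)}+\Psi(X')-\Psi(X).$$

The left side has an integrable negative part, so we may integrate over $\Xi$ first. Since $\mathbb E\Xi=0$ and $\mathbb E|\Xi|^2=d/12$, the last difference contributes at most $\beta d\delta^2/24$. The first term has mean at most zero by Lemma 2, and the second has mean $R$. Some value of $U$ therefore satisfies the claimed bound. ∎

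## S2 Proofs for Networks without an Optimum

We use two elementary facts. Let $\zeta$ be a standard normal vector and let $\tau>0$.

- **(G1)** If $g$ is bounded and $\theta\mapsto\mathbb Eg(\theta+\tau\zeta)$ vanishes on a dense set, then $g=0$ almost everywhere. Indeed, this continuous function then vanishes everywhere, so $g(y)e^{-|y|^2/2\tau^2}$ has zero Laplace transform.
- **(G2)** If $g$ is bounded and $1$-periodic on $\mathbb R$, then $\mathbb Eg(k(\theta+\tau\zeta))\to\int_0^1g$ as $k\to\infty$, uniformly in $\theta$. Indeed, the wrapped normal density tends uniformly to one as its variance grows.

### Proof of Theorem 2

Lemma 3 and Theorem 1 show that statement 3 implies statement 1, which clearly implies statement 2. Suppose statement 3 fails, and take $s,t,u,v,w$ as in (3). We construct a smooth target without an optimum.

*Step 1: The target.* Let
$$C=\{m:\ t<m<w,\ u\in\mathrm{pa}(m)\},$$
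so that $v\in C$. Give every vertex $m$ a real coordinate $y_m$. Some vertices also carry discrete labels:

- $s$ carries a sign $b$, and $t$ carries a sign $b'$;
- $u$ carries a sign $a$ and a rational vector $\theta\in\mathbb Q^C$;
- $v$ carries a flag $c\in\{0,1\}$;
- $w$ carries a sign $a'$.

If $u$ equals $s$ or $t$, it carries both sets of labels.

Define a law $\mu\in\mathcal Q_D$ as follows. The four signs are independent and uniform. Independently, $\theta$ gives positive mass to every rational vector. The flag is $c=\mathbf 1\{b\ne b'\}$. Given the labels, the $y_m$ are independent, with law $N(\theta_m,1)$ for $m\in C$ and $N(0,1)$ otherwise. The target is
$$\frac{dp}{d\mu}=\frac23\Big(\mathbf 1\{c=0\}+4\cdot\mathbf 1\{c=1,\ a=a'\}\Big).$$

To obtain scalar variables, number the label values of each vertex by distinct integers $\ell$ and set $X_m=\ell+\frac12+\frac1\pi\arctan y_m$. This coordinatewise injection preserves divergences and conditional independence. On each open unit cube of the integer grid, the density of $p$ is a constant times a product of Gaussian densities in $y_m$ and factors $1+y_m^2$. It vanishes to infinite order on the boundary of the cube, so $p\in C^\infty(\mathbb R^d)$.

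*Step 2: A lower bound.* Let $q\in\mathcal Q_D$ have finite divergence from $p$, and put $O=(X_m:m<w,\ m\ne u)$. This vector contains $c$ and all parents of $w$. So $a\perp a'\mid O$ under $q$.

On $\{c=1\}$ we also have $a=a'$ almost surely. On that event, both signs must therefore equal a function $\sigma(O)\in\{\pm1\}$. Thus $q$ is supported on
$$\Gamma_\sigma=\{c=0\}\cup\{a=a'=\sigma(O)\}.$$

Under $\mu$, the signs $a,a'$ are uniform and independent of each other and of $O$. Hence $p(\Gamma_\sigma)=2/3$ for every $\sigma$. The conditional law $p_\sigma=p(\cdot\mid\Gamma_\sigma)$ satisfies
$$\frac{dp_\sigma}{d\mu}=(1+ca\sigma)(1+ca'\sigma),\qquad \mathrm{KL}(q\|p)=\log\tfrac32+\mathrm{KL}(q\|p_\sigma).\tag{S2}$$

*Step 3: The bound is sharp.* Let $\sigma_k=\operatorname{sign}\sin(2\pi ky_v)$ and $r_k(\theta)=\mathbb E_\mu[\sigma_k\mid\theta]$. By (G2), $\|r_k\|_\infty\to0$. Define
$$\frac{dq_k}{d\mu}=\frac{1+ca\sigma_k}{1+ca\,r_k(\theta)}\,(1+ca'\sigma_k).$$
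The first factor involves only $X_u,X_v$ and integrates to one against the kernel of $\mu$ at $v$. The second involves only $X_v,X_w$ and integrates to one against the kernel at $w$. So $q_k\in\mathcal Q_D$. Moreover,
$$\mathrm{KL}(q_k\|p_{\sigma_k})\le-\log(1-\|r_k\|_\infty)\to0.$$
Thus $R=\log\frac32$. By (S2), an optimum would have to equal some $p_\sigma$.

*Step 4: No $p_\sigma$ lies in $\mathcal Q_D$.* Suppose one does. Put $g=c\,\sigma(O)$. Since $c$ is determined by $b,b'$, we regard $g$ as a function of $b,b'$ and $(y_m)_{m<w}$. It does not involve $a$ or $\theta$. It is zero when $b=b'$ and has absolute value one otherwise.

For $t\le m<w$, let $g_m=\mathbb E_\mu[g\mid X_{\le m}]$. It does not involve $a$. By (S2), the marginal of $p_\sigma$ on $X_{\le m}$ has $\mu$-density $1+ag_m$. Hence the coordinates of $X_{\le m}$ other than $a$ have their $\mu$-law, and $g_m$ is the conditional mean of $a$ given them.

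We first show that $g$ does not depend on $y_m$ when $t<m<w$ and $m\notin C$. Proceed downward in $m$. Since $u\notin\mathrm{pa}(m)$, the variable $X_m$ is independent of $a$ given the remaining coordinates of $X_{<m}$. Thus $g_m=g_{m-1}$ almost surely.

By the induction hypothesis, $g_m-g_{m-1}$ is obtained from
$$g-\int g\,N(0,1)(dy_m)$$
by Gaussian smoothing in the coordinates $y_k$ with $k\in C$ and $k>m$, evaluated at the corresponding $\theta_k$. Every rational $\theta$ has positive mass. By (G1), the displayed function is zero almost everywhere, which completes the induction.

It follows that $g_t$ is the Gaussian smoothing of $g$ in $y_C$, evaluated at $\theta$. Since $g$ is not almost everywhere zero, (G1) shows that $g_t$ is not either.

Now let $\omega$ denote all coordinates of $X_{\le t}$ other than $b,b'$. It includes $a$, because $u\le t$. Since $s\notin\mathrm{pa}(t)$, we have $b\perp b'\mid\omega$. The conditional law of $(b,b')$ is proportional to
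$$\begin{pmatrix}1&1+a\alpha\\ 1+a\alpha'&1\end{pmatrix},$$
where $\alpha,\alpha'$ are the two values of $g_t$ with $b\ne b'$. Independence forces $(1+a\alpha)(1+a\alpha')=1$.

The $\mu$-density of $\omega$ is at least $1/2$. So this equation holds $\mu$-almost surely, and hence for both values of $a$. Adding and subtracting the two equations gives $\alpha\alpha'=0$ and $\alpha+\alpha'=0$. Thus $g_t=0$ almost surely, a contradiction. ∎

### Proof of Theorem 4

Write $Z_i=(A_i,B_i)$, $Z=(Z_1,\dots,Z_n)$ and $S_i=(A_i+B_i)/\sqrt2$. Under the target, $Y_i$ has conditional mean $\sqrt8\,S_i$. Let $h$ denote differential entropy and $I$ mutual information.

*Step 1: Decomposition.* Let $q\in\mathcal Q_{D_n}$ have finite divergence from $p_n$. It then has finite second moments. All expectations below are under $q$. Put
$$K=\mathrm{KL}\big(q_{T,H}\,\|\,(p_n)_{T,H}\big),\qquad m_i=\mathbb E\operatorname{Var}(S_i\mid H),$$
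$$\varphi_i=\mathrm{KL}\big(q_{Z_i}\,\|\,N(0,I_2)\big)+I(Z_i;H)+4m_i .$$

Apply the chain rule to $\mathrm{KL}(q\|p_n)$. Since $T\perp Z$, the terms for $T$ and $H$ sum to
$$K+I(Z;T,H)=K+I(Z;T\mid H)+I(Z;H).$$
The divergence of a law with mean $x$ from $N(y,1)$ is at least $(x-y)^2/2$. Since the kernel of $Y_i$ depends only on $H$, its term is at least $4m_i$. Finally, independence of the $Z_i$ gives $I(Z;H)\ge\sum_iI(Z_i;H)$. Hence
$$\mathrm{KL}(q\|p_n)\ge K+I(Z;T\mid H)+\sum_i\varphi_i.\tag{S3}$$

*Step 2: Two entropy bounds.* We claim that
$$\varphi_i\ge\log4,\qquad\varphi_i+I(Z_i;H)\ge\log\tfrac92.\tag{S4}$$
Drop the index $i$ in this step. Since $A\perp B$, we have
$$s:=\operatorname{Var}\big((A-B)/\sqrt2\big)\le\tfrac12\mathbb E(A^2+B^2).$$
With $z=s+4m$, this gives
$$\varphi\ge z+\log2\pi-h(A,B\mid H).$$
By rotation and the Gaussian maximum-entropy bound,
$$h(A,B\mid H)\le\log\big(2\pi e\sqrt{sm}\big)\le\log(2\pi e\,z/4).$$
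The first claim follows from $z-1-\log z\ge0$.

For the second, $A\perp B$ implies $I(A,B;H)\ge I(A;B\mid H)$. Therefore
$$\begin{aligned}h(A,B\mid H)-I(A,B;H)&\le h(A\mid B,H)+h(B\mid A,H)\\&\le h(A+B/3\mid H)+h(B+A/3\mid H).\end{aligned}$$
The expected conditional variances of the last two variables sum to at most $\frac{16}9m+\frac49s=\frac49z$. The right side is thus at most $\log(2\pi e\cdot2z/9)$. Hence
$$\varphi+I(A,B;H)\ge z-1-\log(2z/9)\ge\log\tfrac92.$$

*Step 3: The infimum.* By (S3) and (S4), $R\ge n\log4$.

For the reverse inequality, take independent $T\sim N(0,1)$ and $A_i,B_i\sim N(0,\frac12)$. The first layer contributes $n(\log2-\frac12)$ to the divergence.

Observe each $S_i$ with independent $N(0,\frac16)$ noise. These observations leave conditional variance $\frac18$ for each $S_i$ and have mutual information $n\log2$ with $Z$. Given $\varepsilon>0$, martingale convergence and data processing provide a finite quantization $M$ of the observations with
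$$I(Z;M)\le n\log2,\qquad\mathbb E\operatorname{Var}(S_i\mid M)\le\tfrac18+\varepsilon\quad\text{for all } i.$$

Partition $[0,1)$ into intervals $J_l$ of lengths $\mathbb P(M=l)>0$. For an integer $k$, let $\Lambda_l=\{x:kx\bmod1\in J_l\}$. Given $(T,Z)$, draw $M$, and then draw $H$ from $N(T/2,\frac34)$ conditioned on $\Lambda_M$. The sets $\Lambda_l$ are disjoint, so the chain-rule term for $H$ is
$$\mathbb E\sum_l\mathbb P(M=l\mid Z)\log\frac{\mathbb P(M=l\mid Z)}{N(T/2,3/4)(\Lambda_l)}.$$
By (G2), this tends to $I(Z;M)$ as $k\to\infty$.

The variable $H$ determines $M$. We may therefore draw the $Y_i$ independently from $N(\sqrt8\,\mathbb E[S_i\mid M],1)$ and stay in $\mathcal Q_{D_n}$. Each contributes at most $\frac12+4\varepsilon$. Adding the terms gives $R\le n\log4+4n\varepsilon$, so $R=n\log4$.

*Step 4: Non-attainment.* Suppose $q$ attains $n\log4$. By (S3) and (S4), $K=0$, $Z\perp T\mid H$, and $I(Z_i;H)\ge\log\frac98$ for each $i$.

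For bounded $f$, let $g(H)=\mathbb E[f(Z)\mid H]-\mathbb Ef(Z)$. Using $Z\perp T\mid H$ and then $Z\perp T$,
$$\mathbb E[g(H)\mid T]=\mathbb E[f(Z)\mid T]-\mathbb Ef(Z)=0.$$
Since $K=0$, the law of $H$ given $T$ is $N(T/2,\frac34)$. So (G1) gives $g=0$. Thus $Z\perp H$, a contradiction.

*Step 5: Bounded conditional densities.* Comparison with $N(0,2)$ gives
$$h(H)\le\tfrac14\mathbb EH^2+\tfrac12\log4\pi.$$
The target marginal of $H$ is standard normal, so
$$K\ge\tfrac12\mathbb EH^2+\tfrac12\log2\pi-h(H).$$
Together these give $h(H)\le K+\frac12\log8\pi\le K+\log6$.

If the conditional density of $H$ is bounded by $L$, then $h(H\mid T,Z)\ge-\log L$. Hence
$$\sum_iI(Z_i;H)\le I(T,Z;H)\le K+\log(6L).$$
Substituting the second bound of (S4) into (S3) yields
$$\mathrm{KL}(q\|p_n)\ge n\log\tfrac92-\log(6L).$$
Subtracting $n\log4$ completes the proof. ∎
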